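# Convergence of the Smooth k-Means Algorithm at Low and Vanishing Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teboulle (2007) proved that, for a fixed smoothing parameter and a separable distance-like function, the limit points of the smooth k-means algorithm are stationary for the smoothed objective. We strengthen this theorem for the exponential and shifted power means. For every data set and every distance-like function there is a threshold $s_*>0$ such that the whole sequence converges, from every starting point, whenever the smoothing parameters $s_t$ have a limit in $[0,s_*)$. For a constant parameter $s<s_*$ the convergence is linear, with factor at most $s/s_*$. If $s_t\to0$, monotonically or not, the limit is stationary for the original nonsmooth problem and the error is $O(s_t+s_{t-1})$. No Kurdyka–Łojasiewicz property, margin or genericity is assumed. For deterministic annealing with an analytic Bregman divergence and a mild condition on the schedule, almost every starting point leads to a local minimizer of the nonsmooth problem with no empty cluster. An example shows that the threshold cannot be removed.

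**Keywords:** clustering, k-means, nonlinear means, deterministic annealing, smoothing, convergence rates, saddle avoidance

## 1. Introduction

Center-based clustering places $k$ centers so as to minimize the average distance $F$ from a data point to its nearest center. Soft clustering methods replace the minimum over the centers by a nonlinear mean. This produces a smooth objective $F_s$ depending on a parameter $s>0$, which we call the temperature. Teboulle (2007) showed that many such methods are instances of one iteration, the smooth k-means algorithm (SKM).

His main result, Theorem 16, has two parts. For fixed $s$, every step that moves the centers decreases $F_s$. If the distance is also separable, the iterates are bounded and their limit points are stationary for $F_s$.

### 1.1 Motivation

That theorem does not say whether the iterates converge, or how fast. It also does not cover the practice, suggested in Section 5.2 of the same paper, of lowering $s$ along the run in order to solve the original problem.

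At fixed temperature, later work obtains convergence from the Kurdyka–Łojasiewicz (KL) inequality (Absil et al., 2005; Attouch and Bolte, 2009; Bolte et al., 2014). For clustering, Sabach et al. (2018) prove convergence of a related scheme to a critical point of the smoothed problem. Rates obtained from the KL inequality depend on an exponent that is usually unknown.

The closest work is that of Felix Arredondo et al. (2026), for the squared Euclidean distance. They prove convergence at fixed temperature. Their low-temperature results on fixed points and trajectories require a positive margin, that is, the absence of ties between centers. For varying parameters, Xu and Lange (2019) prove descent for power k-means, and convergence of the smoothed objectives and their global minimizers. This does not give convergence of the iterates.

Local optimality is a further question. The k-means algorithm terminates (Selim and Ismail, 1984), but Li et al. (2025) show that it can stop at a point that is not locally optimal, and they add steps to repair this. Saddle avoidance is known for first-order methods (Lee et al., 2019), including first-order EM (Jin et al., 2016) and methods with varying step sizes (Muşat and Boumal, 2026). In our setting the limiting objective is nonsmooth, and the Jacobians of the iteration can be unbounded in time and singular everywhere.

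### 1.2 Main Contributions

We prove the following results for arbitrary data. Ties, coincident centers and empty clusters are all allowed.

(a) Below a threshold $s_*$, every stationary point of $F_s$ is nondegenerate, and SKM converges linearly from every starting point, with factor at most $s/s_*$ (Proposition 6 and Theorem 8).

(b) For every schedule $s_t\to0$, the iterates converge to a stationary point of $F$ itself, with error $O(s_t+s_{t-1})$ (Theorem 8). Convergence also holds for annealed fuzzy and power k-means (Proposition 7).

(c) For deterministic annealing with an analytic Bregman divergence, and any vanishing schedule with $s_{t-1}\log s_t\to0$, almost every starting point leads to a local minimizer of $F$ with no empty cluster. The error is then $O(e^{-\gamma/s_{t-1}})$ for some $\gamma>0$. Other analytic distances are covered for generic schedules (Theorem 11).

(d) Under the hypotheses of Teboulle's theorem alone, the iterates can fail to converge (Proposition 12).

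In (a) and (b) the distance need only be $C^2$, and it need not be separable.

Section 2 describes the algorithm and Section 3 collects three general lemmas. Section 4 contains the low-temperature estimates, and Section 5 the convergence theorems. Section 6 applies them to known methods.

**Notations.** A configuration is $x=(x^1,\dots,x^k)$ with $x^l\in\mathbb R^n$. The unit simplex of $\mathbb R^m$ is $\Delta$. We write $A\asymp B$ when $A/B$ lies between two positive constants. "Null" refers to Lebesgue measure. The rank of an analytic map is the largest rank of its Jacobian.

## 2. The Clustering Problem and the SKM Algorithm

### 2.1 The Nonsmooth Problem

Let $a^1,\dots,a^m$ be distinct points of an open convex set $S\subset\mathbb R^n$, with weights $\nu_i>0$ summing to one, and let $1<k<m$. Let $d$ belong to the class $\mathcal D(S)$ of Teboulle (2007, Definition 1), and put $d_i=d(\cdot,a^i)$. We use only two properties of this class.

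- Each $d_i$ is $C^2$ on $S$ with positive definite Hessian, and $d_i\ge 0=d_i(a^i)$.
- For each $\lambda\in\Delta$, the function $\sum_i\lambda_id_i$ has a minimizer $c(\lambda)$ in $S$ (see the proof of Lemma 14 there).

The point $c(\lambda)$ is the unique zero of $\sum_i\lambda_i\nabla d_i$, so $c$ is $C^1$ by the implicit function theorem. In particular $c(\Delta)$ is compact, which is why separability is not needed. Fix a compact convex set $K\subset S$ containing $c(\Delta)$ in its interior, and $\alpha>0$ with $\nabla^2d_i\succeq\alpha I$ on $K$ for all $i$.

The clustering objective is
$$F(x)=\sum_i\nu_iD_i(x),\qquad D_i(x)=\min_l d_i(x^l).$$
Let $W(x)$ be the set of nonnegative $m\times k$ matrices $w$ with unit row sums such that $w_{il}=0$ whenever $d_i(x^l)>D_i(x)$. Put
$$C(x,w)=\sum_{i,l}\nu_iw_{il}d_i(x^l).$$
We call $x$ *stationary for $F$* if $\nabla_xC(x,w)=0$ for some $w\in W(x)$. This is Clarke's condition $0\in\partial F(x)$.

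### 2.2 Two Families of Nonlinear Means

Fix weights $\pi_l>0$ summing to one, and choose either
$$\text{(E)}\quad\kappa(r)=r,\qquad\text{or}\qquad\text{(P)}\quad\kappa(r)=\log(\tau+r),\quad\tau>0.$$
For $s>0$ define $M_i=M_i(x,s)$ and $F_s$ by
$$\kappa(M_i)=-s\log\sum_l\pi_le^{-\kappa(d_i(x^l))/s},\qquad F_s=\sum_i\nu_iM_i.$$
These are the exponential mean and the mean generated by $h(z)=(\tau-z)^{-1/s}$, both from Teboulle (2007, Example 12). Set
$$w_{il}=\pi_le^{-[\kappa(d_i(x^l))-\kappa(M_i)]/s},\qquad \rho_{il}=w_{il}\frac{\kappa'(d_i(x^l))}{\kappa'(M_i)}.$$
The rows of $w$ sum to one. In case (E), $\rho=w$. In case (P), $\rho_{il}=w_{il}(w_{il}/\pi_l)^s$. Since $r\log r$ is bounded on $(0,1]$, in both cases
$$\rho_{il}=w_{il}+O(s)\quad\text{uniformly as }s\to0.\tag{1}$$

As a function of the $k$ distances $d_i(x^l)$, the mean $M_i$ has gradient $(\rho_{il})_l$. Its second derivative in a direction $p\in\mathbb R^k$ is
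$$-\frac{\chi}{s\,\kappa'(M_i)}\sum_{l<j}w_{il}w_{ij}\big(\kappa'(d_i(x^l))p_l-\kappa'(d_i(x^j))p_j\big)^2,\tag{2}$$
where $\chi=1$ in case (E) and $\chi=1+s$ in case (P).

### 2.3 The Algorithm with a Temperature Schedule

Put $\mu_l=\sum_i\nu_i\rho_{il}$ and $\lambda_{il}=\nu_i\rho_{il}/\mu_l$. The SKM map is $T_s(x)^l=c(\lambda_{\cdot l}(x,s))$. Thus $z=T_s(x)$ is the unique solution of
$$\sum_i\nu_i\rho_{il}(x,s)\nabla d_i(z^l)=0,\qquad l=1,\dots,k.\tag{3}$$

**Algorithm SKM.** Given $x(0)\in S^k$ and positive numbers $s_0,s_1,\dots$, set $x(t+1)=T_{s_t}(x(t))$.

A constant schedule gives Teboulle's algorithm. The fixed points of $T_s$ are the stationary points of $F_s$. By (2), $M_i$ is concave in the distances, which gives his descent inequality: for $z=T_s(x)\ne x$,
$$F_s(z)-F_s(x)\le\sum_{i,l}\nu_i\rho_{il}\,[d_i(z^l)-d_i(x^l)]<0.\tag{4}$$

Define the *excess* $\varepsilon_{il}(x)=\kappa(d_i(x^l))-\kappa(D_i(x))\ge0$. The sum $\sum_j\pi_je^{-\varepsilon_{ij}/s}$ lies in $[\min_j\pi_j,1]$. Hence, uniformly for $x\in K^k$ and $s>0$,
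$$w_{il}\asymp\rho_{il}\asymp e^{-\varepsilon_{il}/s},\qquad \lambda_{il}\asymp e^{-(\varepsilon_{il}-\min_{i'}\varepsilon_{i'l})/s}.\tag{5}$$

In Proposition 7, and only there, we also allow $\tau=0$. If a center then equals $a^i$, we set $M_i=0$, take for $w_{i\cdot}$ any probability vector on the centers equal to $a^i$, and keep $\rho_{il}=w_{il}(w_{il}/\pi_l)^s$. Since $k<m$, we still have $\mu_l>0$, and (1) remains valid.

## 3. Background: Three Lemmas on Iterations

A *limit pair* of a sequence $z(t)$ is a limit point of $(z(t),z(t+1))$. We shall use the standard fact that a bounded sequence converges if it has finitely many limit points and its increments tend to zero.

The first lemma is an elementary form of a Lyapunov argument from stochastic approximation (Benaïm et al., 2005).

**Lemma 1** *Let $z(t)$ lie in a compact set on which $V$ is continuous. Suppose that $V(z')\le V(z)$ for every limit pair $(z,z')$, and that $V(z)$ takes finitely many values over the limit pairs with equality. Then equality holds for every limit pair.*

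**Proof.** It suffices to show that $V(z(t))$ converges. If it does not, choose $v$ strictly between its lower and upper limits and outside the finite set of values. Infinitely often $V(z(t))\le v<V(z(t+1))$. A limit pair along these times satisfies $V(z)\le v\le V(z')\le V(z)$, contradicting the choice of $v$. ∎

The second is the cone argument of stable manifold theory (Shub, 1987).

**Lemma 2** *Let $0<a<b$, and let $Q$ be a real square matrix with no eigenvalue of modulus in $[a,b]$. Let $E_-$ and $E_+$ be its spectral subspaces for moduli below $a$ and above $b$. There are a norm $|\cdot|$ and $\delta>0$ with the following property. If $v(t)\to0$ and*
$$v(t+1)=\omega_t(Q+R_t)v(t),\qquad |R_t|\le\delta,\quad\omega_t\ge1/b\qquad(t\ge t_0),$$
*then $|v(t+1)|\le a\omega_t|v(t)|$ and $v(t)\notin E_+\setminus\{0\}$ for all $t\ge t_0$.*

**Proof.** Choose $\delta$ and norms with $|Qv|\le(a-\delta)|v|$ on $E_-$ and $|Qv|\ge(b+\delta)|v|$ on $E_+$. Put $|v|=\max(|v_-|,|v_+|)$. Then always $|v_-(t+1)|\le a\omega_t|v(t)|$.

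If $|v_+(t)|>|v_-(t)|$, then $|v_+(t+1)|\ge b\omega_t|v(t)|$. So the strict inequality persists and $|v(t)|$ never decreases afterwards, contradicting $v(t)\to0$. Hence $|v(t)|=|v_-(t)|$ for all $t\ge t_0$, which gives both claims. ∎

The third lemma pulls null sets back through maps that may be singular everywhere.

**Lemma 3** *Let $U\subset\mathbb R^N$ be open and connected, and let $\Phi,\Psi:U\to U$ be real analytic with $\operatorname{rank}(\Psi\circ\Phi)=\operatorname{rank}\Psi$. Let $V\subset U$ be open and $Y\subset U$ Borel. If $Z=V\cap\Psi^{-1}(Y)$ is null, so is $\Phi^{-1}(Z)$.*

**Proof.** Let $R$ be the common rank. The Jacobian of $\Psi\circ\Phi$ has rank $R$ outside the zero set of a nonzero analytic function, hence almost everywhere. Let $x\in\Phi^{-1}(V)$ be a point of rank $R$.

Then $\Psi$ has constant rank $R$ near $\Phi(x)$. It therefore maps a neighborhood of $\Phi(x)$ in $V$ submersively onto an $R$-dimensional manifold $\Sigma$. Since $Z$ is null, Fubini's theorem shows that $Y\cap\Sigma$ is null in $\Sigma$. Near $x$, the map $\Psi\circ\Phi$ is a submersion into $\Sigma$, so $\Phi^{-1}(Z)$ is null near $x$. Countably many such neighborhoods cover all these points $x$. ∎

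## 4. The Iteration Map at Low Temperature

### 4.1 Two Finiteness Properties

Strict convexity yields two finiteness statements, which take the place of the KL inequality. The second controls centers that serve no data point, and hence do not affect $F$.

**Lemma 4** *(i) The vector $D(x)=(D_i(x))_i$ takes finitely many values on the stationary points of $F$.*

*(ii) Let $V(y)=\min_{i\in I_0}f_i(d_i(y))$ for $y\in S$, where $I_0\ne\emptyset$ and each $f_i$ is strictly increasing. Let $I(y)$ be the set of minimizing indices. Call $\lambda\in\Delta$ admissible at $y$ if it is supported on $I(y)\cup\{i:a^i=y\}$. For such $\lambda$, either $c(\lambda)=y$ or $V(c(\lambda))<V(y)$. The first alternative occurs for only finitely many $y$.*

**Proof.** (i) Let $x,x'$ be stationary, with matrices $w,w'$ having the same support. Both matrices lie in $W(x)\cap W(x')$. Since $x$ minimizes the convex function $C(\cdot,w)$,
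$$F(x)=C(x,w)\le C(x',w)=F(x').$$
By symmetry, equality holds. Strict convexity gives $x^l=x'^l$ for every nonzero column $l$ of $w$, so $D(x)=D(x')$. There are finitely many supports.

(ii) If $c(\lambda)\ne y$, then $d_i(c(\lambda))<d_i(y)$ for some $i$ in the support of $\lambda$. For this index $d_i(y)>0$, so $i\in I(y)$ and $V(c(\lambda))<V(y)$.

Suppose the first alternative occurs at two distinct points $y,y'$ that are not data points, and that $I(y)=I(y')$. What we just proved gives both $V(y')<V(y)$ and $V(y)<V(y')$. Hence each index set accounts for at most one such point. ∎

### 4.2 A Localization Estimate

Given $\bar x\in c(\Delta)^k$, put
$$J_i=\{l:\varepsilon_{il}(\bar x)=0\},\qquad I_l=\operatorname*{argmin}_i\varepsilon_{il}(\bar x),\qquad g_{il}=\nabla d_i(\bar x^l).$$
Call $l$ *active* if it belongs to some $J_i$, and *idle* otherwise. For active $l$, we have $i\in I_l$ if and only if $l\in J_i$. By (5) there is $\gamma=\gamma(\bar x)>0$ such that, near $\bar x$,
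$$w_{il},\rho_{il}=O(e^{-\gamma/s})\ \ (l\notin J_i),\qquad\lambda_{il}=O(e^{-\gamma/s})\ \ (i\notin I_l).\tag{6}$$

The next lemma is the central estimate. It compares the step that enters a point with the step that leaves it.

**Lemma 5** *Let $r_p,s_p\to0$. Suppose that $y_p$, $x_p=T_{r_p}(y_p)$ and $z_p=T_{s_p}(x_p)$ all converge to $\bar x$. Then*
$$\|x_p-\bar x\|=O(s_p+\eta_p),$$
*where $\eta_p=e^{-\gamma/r_p}$ in case (E) and $\eta_p=r_p$ in case (P).*

**Proof.** We drop the index $p$ and pass to subsequences freely.

*Step 1: a sign condition.* Suppose that $\delta\to0$, $\eta/\delta\to0$ and $(x^l-\bar x^l)/\delta\to v^l$. We claim that
$$\langle g_{il},v^l\rangle\ge0\ \text{ for all }i\in I_l\quad\Longrightarrow\quad v^l=0.\tag{7}$$
Indeed, $\nabla d_i(x^l)=g_{il}+\delta\nabla^2d_i(\bar x^l)v^l+o(\delta)$. So (3) and (6) give
$$0=\sum_i\lambda_{il}(y,r)\langle\nabla d_i(x^l),v^l\rangle\ge-O(\eta)+\delta\big(\alpha\|v^l\|^2-o(1)\big).$$
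Dividing by $\delta$ proves (7).

*Step 2: active centers.* Let $\delta=\max_{l\text{ active}}\|x^l-\bar x^l\|$, and suppose for a contradiction that $(s+\eta)/\delta\to0$. We may assume that $(x^l-\bar x^l)/\delta\to v^l$ for every active $l$, with the $v^l$ not all zero. Put $\sigma_i=\min_{l\in J_i}\langle g_{il},v^l\rangle$. For $l\in J_i$,
$$\varepsilon_{il}(x)=\delta\,\kappa'(D_i(\bar x))\big(\langle g_{il},v^l\rangle-\sigma_i+o(1)\big).$$

Let $\hat w$ be a limit of $w(x,s)$. Since $\delta/s\to\infty$, (5) shows that $\hat w_{il}>0$ only if $l\in J_i$ and $\langle g_{il},v^l\rangle=\sigma_i$. Since $z\to\bar x$, (1) and (3) give $\sum_i\nu_i\hat w_{il}g_{il}=0$. Pairing with $v^l$ and summing over active $l$ yields
$$\sum_i\nu_i\sigma_i=0.\tag{8}$$

Now consider the step from $y$ to $x$. By (6), together with $\rho=w$ in case (E) and (1) in case (P), we have $\sum_{l\in J_i}\rho_{il}(y,r)=1+O(\eta)$. The remaining entries of $\rho(y,r)$ are $O(\eta)$. Therefore
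$$\begin{aligned}0&=\sum_{l\text{ active}}\sum_i\nu_i\rho_{il}(y,r)\langle\nabla d_i(x^l),v^l\rangle\\&\ge\sum_i\nu_i\sigma_i-O(\eta)+\delta\Big(\alpha\sum_{l\text{ active}}\mu_l(y,r)\|v^l\|^2-o(1)\Big).\end{aligned}$$
By (8), $\mu_l(y,r)\|v^l\|^2\to0$ for every active $l$.

Since $\sum_{l\in J_i}\mu_l(y,r)\ge\nu_i-o(1)$, each $J_i$ contains an index with $v^l=0$. Hence every $\sigma_i\le0$, and (8) forces every $\sigma_i=0$. Now (7) gives $v^l=0$ for all active $l$, a contradiction.

*Step 3: idle centers.* Let $l$ be idle and $\delta=\|x^l-\bar x^l\|$. Suppose that $(s+\eta)/\delta\to0$ and $(x^l-\bar x^l)/\delta\to v^l$, so that $\|v^l\|=1$. Step 2 gives $D_i(x)-D_i(\bar x)=o(\delta)$. Thus
$$\varepsilon_{il}(x)=\varepsilon_{il}(\bar x)+\delta\big(\kappa'(d_i(\bar x^l))\langle g_{il},v^l\rangle+o(1)\big).$$
By (5), a limit $\hat\lambda$ of $\lambda_{\cdot l}(x,s)$ is supported on the indices minimizing $\kappa'(d_i(\bar x^l))\langle g_{il},v^l\rangle$ over $I_l$. Since $z\to\bar x$, we have $\sum_i\hat\lambda_i\langle g_{il},v^l\rangle=0$. As $\kappa'>0$, the minimum must be zero. Then (7) gives $v^l=0$, a contradiction. ∎

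### 4.3 A Spectral Gap at Every Fixed Point

**Proposition 6** *There is $s_*>0$ such that, for $0<s<s_*$ and every fixed point $x$ of $T_s$, the eigenvalues of $DT_s(x)$ lie in*
$$[0,s/s_*]\cup[s_*/s,\infty).$$
*For such $s$, the function $F_s$ has finitely many stationary points, and its Hessian is nonsingular at each of them.*

**Proof.** At a fixed point, differentiating (3) and using (2) gives
$$DT_s=A^{-1}B,\qquad\nabla^2F_s=A-B.$$
Here $A$ is block diagonal with blocks $\sum_i\nu_i\rho_{il}\nabla^2d_i(x^l)$, and $B$ is the symmetric matrix defined by
$$\langle Bv,v\rangle=\frac\chi s\sum_i\frac{\nu_i}{\kappa'(M_i)}\sum_{l<j}w_{il}w_{ij}(\xi_{il}-\xi_{ij})^2,\qquad\xi_{il}=\kappa'(d_i(x^l))\langle\nabla d_i(x^l),v^l\rangle.$$
Since $A\succ0$ and $B\succeq0$, the eigenvalues are real and nonnegative.

Suppose that no $s_*$ works. Then there are $s_p<1/p$ and fixed points $x_p$ of $T_{s_p}$ with an eigenvalue in $(ps_p,1/(ps_p))$. Along a subsequence, $x_p\to\bar x$. We drop the index $p$.

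Lemma 5, with $y=x=z$ and $r=s$, gives $x-\bar x=O(s)$. Hence $\varepsilon_{il}(x)=\varepsilon_{il}(\bar x)+O(s)$, and (5) yields
$$w_{il}\asymp1\ \ (l\in J_i),\qquad\lambda_{il}\asymp1\ \ (i\in I_l),\qquad\mu_l\asymp1\ \ (l\text{ active}).$$
Put $u^l=v^l$ for active $l$, and $u^l=\sqrt{\mu_l}\,v^l$ for idle $l$. Then $\langle Av,v\rangle\asymp\|u\|^2$.

Since $w_{il}\asymp\mu_l\lambda_{il}$,
$$\sqrt{w_{il}w_{ij}}\,\xi_{il}=O\big(\sqrt{\lambda_{il}w_{ij}}\,\|u\|\big).$$
By (6), this is $O(s\|u\|)$ unless $i\in I_l$ and $j\in J_i$. Consequently, up to an error $O(s\|u\|)$, a positive factor $\asymp1$, and an interchange of $l$ and $j$, the term $\sqrt{w_{il}w_{ij}}(\xi_{il}-\xi_{ij})$ equals

- $\langle g_{il},u^l\rangle-\langle g_{ij},u^j\rangle$, if $l,j\in J_i$;
- $\langle g_{il},u^l\rangle$, if $l$ is idle, $i\in I_l$ and $j\in J_i$;
- zero in all other cases.

Let $Lu$ be the vector of these linear forms. The map $L$ depends only on $\bar x$. For some constant $C$,
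$$C^{-1}\|Lu\|^2-Cs^2\|u\|^2\le s\langle Bv,v\rangle\le C\|Lu\|^2+Cs^2\|u\|^2.$$
Thus $\langle Bv,v\rangle/\langle Av,v\rangle$ is $O(s)$ for $u\in\ker L$, and is at least a constant times $1/s$ for $u\perp\ker L$. These two subspaces have complementary dimensions. By the Courant–Fischer theorem, every eigenvalue satisfies one of the two bounds. This is a contradiction for large $p$.

Finally, for $s<s_*$ the number $1$ is not an eigenvalue, so $\nabla^2F_s=A(I-DT_s)$ is nonsingular. The stationary points are therefore isolated. They form a closed subset of the compact set $c(\Delta)^k$, so there are finitely many. ∎

## 5. Convergence Analysis

### 5.1 Convergence from Every Starting Point

We first treat vanishing schedules, using two Lyapunov functions in succession.

**Proposition 7** *Let $s_t\to0$, in case (E) or in case (P) with $\tau\ge0$. From every starting point, $x(t)$ converges to a stationary point of $F$. The possible limits form a finite set.*

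**Proof.** *Step 1: the distances converge.* Let $(x,x')$ be a limit pair, and let $w$ be a limit of the corresponding matrices $w(x(t),s_t)$. The weights of centers that are not nearest at $x$ tend to zero, so $w\in W(x)$. By (1) and (3), $x'$ minimizes $C(\cdot,w)$. Hence
$$F(x')\le C(x',w)\le C(x,w)=F(x).$$

If equality holds, then $x'^l=x^l$ for each nonzero column of $w$. In that case $x$ is stationary and $D(x')\le D(x)$ componentwise. Since $F(x')=F(x)$, we get $D(x')=D(x)$.

By Lemmas 1 and 4(i), equality holds for all limit pairs. So $D(x(t))$ has finitely many limit points and vanishing increments, and it converges to some $\bar D$.

*Step 2: each center converges.* Fix $l$. In case (E), or in case (P) with $\tau>0$, put
$$V(y)=\min_i\,[\kappa(d_i(y))-\kappa(\bar D_i)].$$
Every limit pair of $x^l(t)$ has the form $(y,c(\lambda))$, where $\lambda$ is a limit of $\lambda_{\cdot l}(x(t),s_t)$. By (5), $\lambda$ is admissible at $y$.

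If $\tau=0$, use instead $V(y)=\min_{i:\bar D_i>0}d_i(y)/\bar D_i$. The index set is nonempty because $k<m$. For $a^i\ne y$ we have, along the subsequence,
$$\rho_{il}=\pi_l\big(M_i/d_i(x^l)\big)^{1+1/s_t},\qquad M_i/d_i(x^l)\to\bar D_i/d_i(y).$$
Indices in $I(y)$ satisfy $d_i(y)\ge\bar D_i>0$, and the last limit is largest exactly on $I(y)$. So $\lambda$ is again admissible at $y$.

In both cases, Lemmas 1 and 4(ii) show that every limit pair of $x^l(t)$ is $(y,y)$, with $y$ in a finite set determined by $\bar D$. Hence $x^l(t)$ converges. By Step 1, the limit of $x(t)$ is stationary and $\bar D$ has finitely many possible values. ∎

We can now state the first main result. The threshold $s_*$ is that of Proposition 6. It does not depend on the starting point or the schedule.

**Theorem 8** *Let $d\in\mathcal D(S)$, separable or not, and consider case (E) or (P). If $s_t\to s_\infty\in[0,s_*)$, then for every $x(0)\in S^k$ the sequence $x(t)$ converges to a point $\bar x$.*

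*(i) If $s_\infty>0$, then $\bar x$ is a nondegenerate stationary point of $F_{s_\infty}$. For a constant schedule $s_t\equiv s$,*
$$\limsup_{t\to\infty}\|x(t)-\bar x\|^{1/t}\le s/s_*.$$

*(ii) If $s_\infty=0$, then $\bar x$ is stationary for $F$, and*
$$\|x(t)-\bar x\|=O(s_t+s_{t-1}).$$

**Proof.** (i) By continuity, limit pairs have the form $(x,T_{s_\infty}(x))$. By (4), Proposition 6 and Lemma 1, each is $(x,x)$ with $x$ in a finite set of nondegenerate stationary points. So $x(t)$ converges.

For a constant schedule, $v(t)=x(t)-\bar x$ satisfies $v(t+1)=(DT_s(\bar x)+R_t)v(t)$ with $R_t\to0$. Apply Lemma 2 with $\omega_t=b=1$ and any $a\in(s/s_*,1)$.

(ii) Use Proposition 7, and apply Lemma 5 to $x(t-1),x(t),x(t+1)$. ∎

### 5.2 Local Minimizers from Almost Every Starting Point

In this subsection we take case (E) and assume that
$$s_t\to0,\qquad s_{t-1}\log s_t\to0.\tag{9}$$
Logarithmic, polynomial and geometric cooling all satisfy (9). It implies $e^{-\gamma/s_{t-1}}=o(s_t)$ for every $\gamma>0$.

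We keep the notation of Section 4.2 and put $Z_i(u)=\sum_{j\in J_i}\pi_je^{-\langle g_{ij},u^j\rangle}$. If $s\to0$ and $(x-\bar x)/s\to u$, then $w(x,s)$ and $\lambda(x,s)$ converge to the matrices
$$w_{il}(u)=\frac{\pi_le^{-\langle g_{il},u^l\rangle}}{Z_i(u)}\ \ (l\in J_i),\qquad\lambda_{il}(u)\propto\frac{\nu_ie^{-\langle g_{il},u^l\rangle}}{Z_i(u)}\ \ (i\in I_l).\tag{10}$$
All other entries are zero, and the columns of $\lambda(u)$ sum to one.

**Lemma 9** *If an SKM sequence converges to $\bar x$, then $(x(t)-\bar x)/s_t$ converges to a vector $\bar u$, which is the same for all SKM sequences with limit $\bar x$. Moreover $c(\lambda_{\cdot l}(\bar u))=\bar x^l$ for all $l$.*

**Proof.** By Lemma 5 and (9), $u(t)=(x(t)-\bar x)/s_t$ is bounded. Since $x(t+1)\to\bar x$, each limit point $u$ satisfies
$$\sum_i\lambda_{il}(u)g_{il}=0\quad\text{for all }l.\tag{11}$$
This says that $c(\lambda_{\cdot l}(u))=\bar x^l$. It remains to show that $\bar x$ determines $u$.

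Consider the active blocks. By (10) and (11), they minimize the convex function $\sum_i\nu_i\log Z_i$. At every point, the kernel of its Hessian is
$$N=\{v:\ \text{for each }i,\ \langle g_{il},v^l\rangle\text{ has a common value }\sigma_i\text{ over }l\in J_i\}.$$
Any two minimizers differ by an element of $N$, and so give the same matrix $\bar w=w(u)$. Hence $w(x(t),s_t)\to\bar w$. Also, (11) gives $\sum_i\nu_i\sigma_i=0$ for $v\in N$.

Put $A_l=\sum_i\nu_i\bar w_{il}\nabla^2d_i(\bar x^l)\succ0$. Pair equation (3) for the step from $t-1$ to $t$ with $v\in N$, and use (6):
$$0=\sum_i\nu_i\sigma_i+O(e^{-\gamma/s_{t-1}})+s_t\Big(\sum_{l\text{ active}}\langle A_lu^l(t),v^l\rangle+o(1)\Big).$$
So the active part of $u$ is orthogonal to $N$ in the inner product defined by the $A_l$. At most one minimizer has this property. This determines the active blocks, and with them the numbers $Z_i(u)$.

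Let $l$ be idle. By (11), $u^l$ minimizes the convex function
$$v\mapsto\sum_{i\in I_l}\nu_ie^{-\langle g_{il},v\rangle}/Z_i(u).$$
Its minimizers differ by elements of $N_l=\{g_{il}:i\in I_l\}^\perp$, and so give the same column $\bar\lambda_{\cdot l}$. Hence $\lambda_{\cdot l}(x(t),s_t)\to\bar\lambda_{\cdot l}$. Divide (3) by $\mu_l$, pair it with $v\in N_l$, and expand as above. This gives
$$\Big\langle\sum_i\bar\lambda_{il}\nabla^2d_i(\bar x^l)u^l,\ v\Big\rangle=0\qquad(v\in N_l),$$
which determines $u^l$. ∎

Write $\Phi_{t,t'}=T_{s_{t'-1}}\circ\dots\circ T_{s_t}$, with $\Phi_{t,t}$ the identity. If the $d_i$ are real analytic, so are these maps, by the implicit function theorem.

**Lemma 10** *Let the $d_i$ be real analytic. In each of the following cases, for every $t$ there is $t'>t$ with $\operatorname{rank}\Phi_{0,t'}=\operatorname{rank}\Phi_{t,t'}$.*

*(a) The distance is a Bregman divergence, $d(y,a)=\psi(y)-\psi(a)-\langle\nabla\psi(a),y-a\rangle$, and the schedule is arbitrary.*

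*(b) The schedule is $s_t=f(t+\theta)$, where $f:(0,\infty)\to(0,\infty)$ is real analytic and $\theta>0$ lies outside a countable set determined by $f$ and the problem.*

**Proof.** Case (a) is proved in Appendix A. For (b), let $R_p$ be the largest value of $\operatorname{rank}\Phi_{0,p}$ over all $\theta>0$. At a suitable point $x$, some minor of order $R_p$ is a nonzero analytic function of $\theta$. So, outside a countable set of $\theta$, we have $\operatorname{rank}\Phi_{0,p}=R_p$ for all $p$. For these $\theta$,
$$R_{t+p}=\operatorname{rank}\Phi_{0,t+p}\le\operatorname{rank}\Phi_{t,t+p}\le R_p.$$
The integers $R_p$ are thus nonincreasing, hence eventually constant. Take $t'=t+p$ with $p$ large. ∎

**Theorem 11** *Consider case (E) with real analytic $d_i$. Assume (9), and either (a) or (b) of Lemma 10. For almost every $x(0)\in S^k$, the limit $\bar x$ of SKM has the following properties.*

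*(i) Every center is nearest to some data point, and every data point that is not itself a center has a unique nearest center.*

*(ii) The point $\bar x$ is a local minimizer of $F$. It is strict if its centers are distinct.*

*(iii) For some $\gamma>0$, $\|x(t)-\bar x\|=O(e^{-\gamma/s_{t-1}})$.*

**Proof.** We show that, for almost every starting point, the limit satisfies
$$J_i=\{l\}\ \text{ or }\ \bar x^l=a^i,\qquad\text{for all }l\text{ and all }i\in I_l.\tag{12}$$
By Proposition 7 there are finitely many possible limits. So fix a limit $\bar x$ violating (12). We must show that the starting points leading to it form a null set.

*Step 1: an expanding direction.* Take $\bar u$ from Lemma 9, and put
$$\bar w=w(\bar u),\qquad\bar\lambda=\lambda(\bar u),\qquad H_l=\sum_i\bar\lambda_{il}\nabla^2d_i(\bar x^l).$$
The derivative of $s\log w_{il}$ in a direction $v$ is
$$-\langle\nabla d_i(x^l),v^l\rangle+\sum_jw_{ij}\langle\nabla d_i(x^j),v^j\rangle.$$
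Let $s\to0$ and $(x-\bar x)/s\to\bar u$. Then $T_s(x)\to\bar x$ by (10) and Lemma 9. Differentiating (3) and dividing by $\mu_l$ shows that $sDT_s(x)\to Q$, where
$$(Qv)^l=H_l^{-1}\sum_i\bar\lambda_{il}\Big(\langle g_{il},v^l\rangle-\sum_j\bar w_{ij}\langle g_{ij},v^j\rangle\Big)g_{il}.$$
Its trace is
$$\operatorname{tr}Q=\sum_l\sum_{i\in I_l}\bar\lambda_{il}(1-\bar w_{il})\langle H_l^{-1}g_{il},g_{il}\rangle.$$
All terms are nonnegative. A pair $(i,l)$ violating (12) has $\bar\lambda_{il}>0$, $\bar w_{il}<1$ and $g_{il}\ne0$. So the trace is positive, and $Q$ has a nonzero eigenvalue.

Choose $0<a<b$ below the moduli of all nonzero eigenvalues of $Q$. Take the norm, $\delta$ and $E_+\ne\{0\}$ from Lemma 2.

*Step 2: a null set at late times.* Let $V_t$ be the open ball with center $\bar x+s_t\bar u$ and radius $rs_t$. For small $r>0$ and large $t_0$, all $t\ge t_0$ satisfy
$$V_t\subset S^k,\qquad s_t\le b,\qquad |s_tDT_{s_t}-Q|\le\delta\ \text{ on }V_t.$$
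For $t\ge t_0$ define the Borel set
$$Y_t=\{x:\Phi_{t,t'}(x)\in V_{t'}\text{ for all }t'\ge t\}.$$

The difference of two orbits starting in $Y_t$ at time $t$ tends to zero. Since the balls are convex, it obeys the recursion of Lemma 2 with $\omega_{t'}=1/s_{t'}$. Hence $Y_t$ meets each translate of $E_+$ in at most one point. By Fubini's theorem, $Y_t$ is null.

*Step 3: back to time zero.* For $t'>t$ we have $Y_t=V\cap\Phi_{t,t'}^{-1}(Y_{t'})$, where $V=\bigcap_{t\le p<t'}\Phi_{t,p}^{-1}(V_p)$ is open. Choose $t'$ by Lemma 10. Lemma 3 then shows that $\Phi_{0,t}^{-1}(Y_t)$ is null. By Lemma 9, every starting point leading to $\bar x$ lies in one of these countably many sets.

*Step 4: consequences of (12).* Now let the limit satisfy (12). Each $I_l$ is nonempty, and either alternative gives $l\in J_i$. So every center is active. If $|J_i|\ge2$, then $\bar x^l=a^i$ and $g_{il}=0$ for all $l\in J_i$. This proves (i).

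Put
$$\tilde F(x)=\sum_l\ \sum_{i:J_i=\{l\}}\nu_id_i(x^l).$$
Near $\bar x$ we have $F\ge\tilde F$, with equality at $\bar x$. The function $\tilde F$ is convex. Since tied pairs have $g_{il}=0$, stationarity of $\bar x$ gives $\nabla\tilde F(\bar x)=0$. Hence $\bar x$ is a local minimizer of $F$. If the centers are distinct, there are no ties and $\tilde F$ is strictly convex. This proves (ii).

Finally, (6) and $\nabla\tilde F(\bar x)=0$ give
$$\sum_i\nu_iw_{il}(x(t-1),s_{t-1})\,g_{il}=O(e^{-\gamma/s_{t-1}}).$$
By Lemma 9 and (10), $\mu_l$ has a positive limit. Strong convexity on $K$ gives $\|c(\lambda)-\bar x^l\|\le\alpha^{-1}\|\sum_i\lambda_ig_{il}\|$ for all $\lambda\in\Delta$, and (iii) follows. ∎

### 5.3 The Threshold Cannot Be Removed

Nonconvergent examples are known for generalized EM (Boyles, 1983) and, using flat functions, for gradient flows (Absil et al., 2005). We use flat functions to build one within the hypotheses of Teboulle's theorem.

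**Proposition 12** *There are a separable $C^\infty$ distance $d\in\mathcal D(\mathbb R^2)$ and four data points for which SKM, in case (E) with $k=2$, uniform weights and $s_t\equiv1$, has an orbit whose limit points fill a segment.*

**Proof.** For $z\in(1,1+\epsilon]$, with $\epsilon$ small, put
$$X(z)=2+\sin\frac1{z-1},\qquad Z(z)=z-e^{-1/(z-1)},$$
$$\beta(z)=X(Z(z))-X(z),\qquad f(z)=\tanh Z^{-1}(z)+\beta'(z)\tanh X(z).$$
Here $Z^{-1}$ is the local inverse of $Z$ to the right of $1$. Each derivative of $X$ grows at most polynomially in $1/(z-1)$. So $\beta$ and $f-\tanh$ tend to zero with all their derivatives as $z\downarrow1$. Extend $\beta$ and $f$ to smooth odd functions on $[-1-\epsilon,1+\epsilon]$, with $\beta=0$ and $f=\tanh$ on $[-1,1]$.

For $y=(\xi,z)\in[-3,3]\times[-1-\epsilon,1+\epsilon]$ define
$$q(y)=\tfrac12\log\cosh\xi+\tfrac12\int_0^zf,\qquad b_1(y)=\xi+\beta(z),\qquad b_2(y)=z.$$
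The four functions $q\pm b_1$ and $q\pm b_2$ are separable. For small $\epsilon$, their eight univariate summands have positive second derivatives.

Four of the summands have no critical point. Extend them to smooth strongly convex functions on $\mathbb R$ with distinct minimizers outside $[-3,3]$. The other four equal $\frac12\log\cosh$ on $[-1,1]$. Extend these strongly convexly too, and add to them distinct small multiples of a smooth function that is supported in $(-1,1)$ and equals the identity near $0$. The eight minimizers $c_1,\dots,c_8$ are now distinct. Subtract the minimum values, and call the resulting functions $\vartheta_1,\dots,\vartheta_8$.

Take a smooth partition of unity $\chi_1,\dots,\chi_8$ on $\mathbb R$ with $\chi_j(c_j)=1$, and set
$$\vartheta(r,a)=\sum_j\chi_j(a)\,\vartheta_j(r-a+c_j),\qquad d(y,a)=\vartheta(y_1,a_1)+\vartheta(y_2,a_2).$$
Then $d\in\mathcal D(\mathbb R^2)$. As data take the four corresponding pairs of minimizers. On $\pm([1,3]\times[1,1+\epsilon])$, the $d_i$ equal $q\pm b_1$ and $q\pm b_2$ up to constants.

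Let the centers be $(y,-y)$, where $y=(X(z),z)$ and $z\in(1,1+\epsilon]$. Since $q$ is even and $b_j$ is odd, the data point associated with $q\mp b_j$ gives weight $(1\pm\tanh b_j(y))/2$ to the first center. Equation (3) for that center becomes
$$2\nabla q(y^+)=\sum_{j=1}^2\tanh(b_j(y))\,\nabla b_j(y^+).$$
By the definitions of $\beta$ and $f$, it is solved by $y^+=(X(z^+),z^+)$ with $z^+=Z(z)$. By parity, the equation for the second center is solved by $-y^+$.

Thus $x^1(t)=-x^2(t)=(X(z_t),z_t)$, where $z_{t+1}=Z(z_t)\downarrow1$. The numbers $1/(z_t-1)$ tend to infinity with increments tending to zero. So the limit points of $x^1(t)$ fill $[1,3]\times\{1\}$. ∎

Multiplying $d$ by a constant moves this example to any prescribed temperature.

## 6. Relations with Known Clustering Algorithms

### 6.1 Deterministic Annealing and EM

Case (E) with the squared Euclidean distance is deterministic annealing (Rose et al., 1990). It is also EM for the means of a spherical Gaussian mixture with fixed mixing weights and variance $s/2$. By Theorem 8(i), on every data set this EM iteration converges linearly from every starting point once the variance is small enough. By Theorem 11, one update per temperature suffices to converge to a local minimizer of the k-means objective from almost every starting point. No rule for ties or empty clusters is needed.

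### 6.2 Other Divergences

Banerjee et al. (2005) place the center in the second argument of a Bregman divergence. For a Legendre function $\psi$, we have $d_\psi(a,y)=d_{\psi^*}(\nabla\psi(y),\nabla\psi(a))$. If $\psi$ is analytic with positive definite Hessian, this change of variables transfers Theorems 8 and 11 to their setting, with fixed mixing weights.

For analytic $\varphi$-divergences in $\mathcal D(S)$, Lemma 10(b) applies. In particular, Theorem 11 holds for geometric cooling with any fixed ratio and all but countably many initial temperatures.

### 6.3 Fuzzy and Power k-Means

Case (P) with $\tau=0$ and uniform $\pi$ is fuzzy k-means with fuzzifier $1+s$ (Bezdek, 1981). It is also power k-means with exponent $-1/s$ (Xu and Lange, 2019). Proposition 7 proves convergence of the centers whenever the fuzzifier tends to $1$, or equivalently the exponent tends to $-\infty$.

## 7. Concluding Remarks

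At low or vanishing temperature, the strict convexity built into a distance-like function is enough to make SKM converge, with a rate. At a general fixed temperature it is not.

The results have three limitations. The threshold $s_*$ comes from a compactness argument, and we give no explicit lower bound for it. The rates in case (P) are proved only for $\tau>0$. Almost sure local optimality is proved only for the exponential mean, and it implies nothing about global optimality.

## Appendix A. Proof of Lemma 10(a)

We show that all the maps $\Phi_{t,t'}$ with $t'>t$ have the same rank.

Write $d_i(y)=\psi(y)-\langle b_i,y\rangle+\text{const}$, where $b_i=\nabla\psi(a^i)$. Subtracting a linear function from $\psi$ does not change $d$, so we may assume $\sum_i\nu_ib_i=0$. Let $X=\operatorname{span}\{b_i\}$ and $q=\dim X\ge1$. The relative interior $O$ of $\operatorname{conv}\{b_i\}$ is an open neighborhood of $0$ in $X$. The map $\phi=(\nabla\psi)^{-1}$ is an analytic embedding of $O$ into $S$, and
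$$T_s(x)^l=\phi(\beta^l),\qquad\beta^l=\sum_i\lambda_{il}b_i\in O,\qquad\sum_l\mu_l\beta^l=0.$$

Call an analytic self-map of a connected open set *nondegenerate* if its Jacobian determinant is not identically zero. Such a map is a local diffeomorphism on a dense open set. Hence compositions of nondegenerate maps are nondegenerate.

### A.1 The Case $k>q$

Define $\Gamma_s:O^k\to O^k$ by $T_s\circ\phi=\phi\circ\Gamma_s$, with $\phi$ acting blockwise. Since $\operatorname{rank}T_s\le kq$, it suffices to show that each $\Gamma_s$ is nondegenerate. All the ranks then equal $kq$.

Evaluate $\Gamma_s$ at $(p+\epsilon v^l)_l$, where $p\in O$, $v^l\in X$ and $\sum_l\pi_lv^l=0$. Put $G=\nabla^2\psi(\phi(p))^{-1}$ and $P=\sum_i\nu_ib_ib_i^T$. Expanding in $\epsilon$ gives
$$w_{il}=\pi_l\big(1+\tfrac\epsilon s\langle b_i-p,Gv^l\rangle\big)+O(\epsilon^2),$$
$$\mu_l=\pi_l\big(1-\tfrac\epsilon s\langle p,Gv^l\rangle\big)+O(\epsilon^2),\qquad\beta^l=\tfrac\epsilon sPGv^l+O(\epsilon^2).$$
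Let $p^+=\sum_l\pi_l\beta^l=\sum_l(\pi_l-\mu_l)\beta^l$. For $\epsilon\ne0$, the map
$$(p,v)\mapsto\Big(\frac{s^2}{\epsilon^2}p^+,\ \frac s\epsilon(\beta^l-p^+)_l\Big)$$
is $\Gamma_s$ up to invertible linear changes of coordinates. It extends analytically to $\epsilon=0$, where it becomes
$$(p,v)\mapsto\Big(PG\sum_l\pi_l\langle p,Gv^l\rangle v^l,\ (PGv^l)_l\Big).$$

Take $p=0$ and $v^1,\dots,v^k$ spanning $X$, which is possible because $k>q$. The Jacobian there is block triangular. The map $PG$ is invertible on $X$, since $G\succ0$ and $\ker P=X^\perp$. The map $\dot p\mapsto\sum_l\pi_l\langle\dot p,Gv^l\rangle v^l$ is also invertible on $X$, as one sees by pairing its value with $G\dot p$. So both diagonal blocks are invertible, and the determinant is nonzero for small $\epsilon$.

### A.2 The Case $k\le q$

Let $\Pi$ be the orthogonal projection onto $X$. Put $\hat b_i=(1,b_i)$ and $\ell(y)=(-\psi(y),\Pi y)$, so that $-d_i(y)=\langle\hat b_i,\ell(y)\rangle+\text{const}$. The weights depend on $x$ only through
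$$\theta=\Theta(x):=\big(\ell(x^l)-\ell(x^k)\big)_{l<k}\in(\mathbb R\times X)^{k-1}.$$
Explicitly, $w_{il}\propto\pi_le^{\langle\hat b_i,\theta^l\rangle/s}$, with $\theta^k=0$. Thus $T_s=U_s\circ\Theta$ for an analytic map $U_s$ defined on all of $(\mathbb R\times X)^{k-1}$, and $\operatorname{rank}T_s\le(k-1)(q+1)$.

It suffices to show that $\Gamma_s=\Theta\circ U_s$ is nondegenerate. Indeed, $\Theta$ is then a submersion somewhere, and $\Theta\circ T_s=\Gamma_s\circ\Theta$ shows that all the ranks equal $(k-1)(q+1)$.

Put $m^l=\sum_i\nu_iw_{il}\hat b_i=\mu_l(1,\beta^l)$, so that $\sum_lm^l=(1,0)$. The map $\theta\mapsto(m^l)_{l<k}$ is the gradient of
$$s\sum_i\nu_i\log\sum_l\pi_le^{\langle\hat b_i,\theta^l\rangle/s}.$$
The Hessian of this function is positive definite, because the $\hat b_i$ span $\mathbb R\times X$. So the gradient map is a local diffeomorphism. Its image is open and $k\le q$, so we can choose $\theta$ at which $m^1,\dots,m^k$ are linearly independent.

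Let $\dot\theta$ lie in the kernel of $D\Gamma_s(\theta)$. Put $z=U_s(\theta)$, and use dots for the induced variations. The variation of $\ell(z^l)$ is $(-\langle\beta^l,\dot z^l\rangle,\Pi\dot z^l)$, and by assumption it does not depend on $l$. Pair it with
$$\dot m^l=\dot\mu_l(1,\beta^l)+\mu_l(0,\dot\beta^l)$$
and sum over $l$. Since $\sum_l\dot m^l=0$ and $\dot\beta^l=\nabla^2\psi(z^l)\dot z^l$, we obtain
$$\sum_l\mu_l\langle\nabla^2\psi(z^l)\dot z^l,\dot z^l\rangle=0.$$
Hence $\dot z=0$ and $\dot\beta=0$. Then $\sum_l\dot\mu_l(1,\beta^l)=0$, and linear independence gives $\dot\mu=0$. So $\dot m=0$, and therefore $\dot\theta=0$. ∎
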